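# Flat Linear Time-Invariant Clock Grids Need Logarithmic Controller Order for Near-Least Allan Variance, and Hierarchical Ones Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many controller states a grid of atomic clocks needs to approach its least Allan variance. We place identical clocks, modeled as in Chen et al. [1], on an $L\times L$ toric grid and consider linear time-invariant synchronization strategies of bounded communication range. For averaging times of $m\le L$ samples, the least network-averaged Allan variance is of order $1/m$.

A strategy is *flat* if all clocks run the same controller. We prove that a flat strategy with $n$ states per clock misses this rate at some $m\le L$ by a factor of order at least $L^{c/(n+1)}$. This holds even if its gains are tuned to $L$ and a supervisor that knows the ideal time broadcasts a common input. A matching construction shows that $\Theta(\log L)$ states are necessary and sufficient for a constant factor. In contrast, for $L$ a power of two, a multilevel hierarchy attains a constant factor with a bounded number of states per clock. Finally, every flat strategy with size-independent gains has an Allan variance floor in the large-grid limit, and we compute this floor for the controller of [1].

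## 1 Introduction

### 1.1 Background

A network of miniature atomic clocks can keep time when satellite signals fail. Chen, Kawaguchi, Yano, Hanado and Ishizaki [1] proposed a two-level architecture for this purpose. In its lower level, each clock filters the phase differences to its neighbors and applies consensus feedback. In its upper level, a supervisor broadcasts one input to all clocks. They show that every clock stays within a stationary error of a common generated time scale (GTS), and they weight the GTS so as to minimize its Allan variance (AVAR).

A user, however, reads an individual clock, and its error relative to the GTS can grow with the network. We therefore ask how small the AVAR of the clocks themselves can be, and whether a better lower-level controller in the same architecture can attain it.

### 1.2 Architectures and Main Results

We study identical clocks on an $L\times L$ toric grid under linear time-invariant control of bounded range. On this network, the architecture of [1] is a flat strategy with a supervisor. The *loss* of a strategy is the largest ratio, over $1\le m\le L$, of its AVAR to the optimal rate $1/m$.

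| Architecture | States per clock | Loss | Result |
|---|---|---|---|
| Any, with any supervisor | any | $\gtrsim1$ | Lemma 1 |
| Any flat, with any supervisor | $n$ | $\ge L^{c/(n+1)}-2$ | Theorem 1 |
| Our flat strategy | $5J$, $J\le\log_2L$ | $\lesssim L^{2/J}$ | Theorem 3 |
| Our hierarchy, $L$ a power of two | $O(1)$ | $\lesssim1$ | Theorem 4 |

The main result is Theorem 1, whose constant does not depend on the order or the gains. A small loss forces the closed loop to be sufficiently damped at every length scale. We measure this damping by an odd rational function of the wavenumber, of degree $O(n)$. Such a function cannot stay between two positive constants for more than $O(n)$ octaves.

Theorem 2 treats flat strategies whose gains do not depend on $L$. In the large-grid limit their AVAR does not decay to zero at all.

These results are asymptotic in $L$ and are driven by random walk frequency noise. They do not contradict the statements of [1] about the GTS, and they say nothing about its ten-clock prototype.

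### 1.3 Review of Related Studies

#### 1.3.1 Time Scale Generation

Greenhall [2], Ishizaki et al. [3] and Dey et al. [4] design stable ensemble time scales from centrally processed measurements. Cross [5] studies the frequency precision of a synchronized oscillator lattice with given couplings. These works do not bound the controller order that a distributed system needs.

#### 1.3.2 Limits of Local Feedback

The closest lower bounds are those of Bamieh et al. [6] for static feedback on toric lattices and of Tegling et al. [7] for one controller state per node. They concern the variance of the deviation from the network average. We use their Fourier framework, but bound a whole AVAR curve, uniformly over all controller orders.

Kuznetsov and Frontoni [8] give a disturbance rejection problem in which a flat swarm matches a two-loop hierarchy with equal memory. Our problem exhibits an unbounded gap between flat and spatially hierarchical designs.

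Several tools are borrowed. Lemma 3 rests on Newman's integral inequality [9]. The Puiseux argument in Theorem 2 is of the kind used for stable polynomials [10]. The constructions use serial consensus [11], second-order diffusion [12], and a wiring pattern similar to the H-trees of on-chip clock distribution.

Section 2 sets up the problem, Section 3 proves the limits of flat strategies, Section 4 gives the constructions, and Section 5 lists what remains open.

## 2 Problem Statement

### 2.1 Notations

We write $\mathrm i$ for the imaginary unit, $\mathbb 1$ for the all-ones vector, and $z$ for the forward shift. In frequency responses, $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. In Section 3.2, $C$ depends only on the range $\rho$ defined below. In Section 4, it depends only on $\sigma_1,\sigma_2,R$ and $\tau$.

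### 2.2 System Modeling

There are $N=L^2$ clocks, indexed by $\mathbb Z_L^2$, each with four neighbors. As in [1], the reading deviation $h_i$ and frequency deviation $f_i$ obey

$$
\begin{aligned}
h_i[k+1]&=h_i[k]+\tau f_i[k]+\tau u_i[k]+v_{i1}[k],\\
f_i[k+1]&=f_i[k]+u_i[k]+v_{i2}[k].
\end{aligned}
$$

The noise $(v_{i1},v_{i2})$ is white and Gaussian with covariance

$$
\begin{bmatrix}\tau\sigma_1^2+\tau^3\sigma_2^2/3&\tau^2\sigma_2^2/2\\ \tau^2\sigma_2^2/2&\tau\sigma_2^2\end{bmatrix},\qquad\sigma_2>0.
$$

For each neighbor $j$, clock $i$ measures $y_{ij}=h_j-h_i+w_{ij}$, where $w_{ij}$ is white with variance $R\ge0$. The noises of different clocks and measurements are independent. Eliminating $f_i$ gives

$$
h_i[k+1]-2h_i[k]+h_i[k-1]=\tau u_i[k]+e_i[k],\tag{1}
$$

where $e_i[k]=v_{i1}[k]-v_{i1}[k-1]+\tau v_{i2}[k-1]$ has spectral density

$$
4\sigma_1^2\tau\sin^2\frac\omega2+\sigma_2^2\tau^3\,\frac{2+\cos\omega}3\ \ge\ \frac{\sigma_2^2\tau^3}3.\tag{2}
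$$

A *strategy of order $n$ and range $\rho\ge1$* gives each clock a controller state $\xi_i\in\mathbb R^n$ and applies $u_i=\eta_i+\bar\eta$, subject to the following rules.

- **Local control.** The quantities $\eta_i[k]$ and $\xi_i[k+1]$ are time-invariant real linear functions of the $\xi_j[k]$ and $y_{jj'}[k]$ with $j,j'$ within $\rho$ hops of $i$.
- **Synchronization.** Without noise, the differences between the vectors $(h_i,f_i,\xi_i)$ tend to zero from every initial state.
- **Supervisor.** The common input $\bar\eta$ is arbitrary. It may depend on all noises and on the ideal time.

The strategy is *flat* if the local functions are invariant under translations of the grid. Their coefficients may depend on $L$. We assume $L\ge4\rho$ throughout.

For identical clocks, the lower level of [1] is flat with $n=8$ and $\rho=2$. Its anchoring and floating controls are both choices of $\bar\eta$.

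### 2.3 The Allan Variance

With $\triangle_m^2=(z^m-1)^2$, the network-averaged AVAR is

$$
\sigma_{\sf A}^2(m\tau):=\limsup_{k\to\infty}\frac1N\sum_i\frac{\mathbb E[(\triangle_m^2h_i[k])^2]}{2(m\tau)^2}.
$$

We say that a signal has spectral density $S$ if its second difference has steady-state spectral density $|z-1|^4S$. The AVAR of such a signal is

$$
\frac{4}{\pi m^2\tau^2}\int_{-\pi}^{\pi}\sin^4\frac{m\omega}2\,S(\omega)\,d\omega.\tag{3}
$$

### 2.4 Benchmark and Loss

The finite speed of communication gives the following benchmark.

**Lemma 1.** Every strategy of range $\rho$ satisfies $\sigma_{\sf A}^2(m\tau)\ge\sigma_2^2\tau/(480\rho^3m)$ for $1\le m\le L$.

**Proof.** Let $\varPi=I-\mathbb 1\mathbb 1^{\sf T}/N$. The supervisor moves all readings equally and affects no measurement, so $\varPi h$ does not depend on it. Let $G[k]$ be the impulse response from $e$ to $h$ when $\bar\eta=0$. It vanishes for $k\le0$. Projecting by $\varPi$, dropping the measurement noise and using (2), we obtain

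$$
\sigma_{\sf A}^2(m\tau)\ge\frac{\sigma_2^2\tau}{6m^2N}\sum_k\bigl\|\varPi(G[k]-2G[k-m]+G[k-2m])\bigr\|_F^2.\tag{4}
$$

A common disturbance is invisible to the controllers, so (1) gives $G[k]\mathbb 1=k\mathbb 1$ for $k\ge1$. Entries more than $\rho k$ hops apart vanish, so each row and column has at most $5\rho^2k^2$ nonzero entries.

The Cauchy–Schwarz inequality on the rows gives $\|G[k]\|_F^2\ge N/(5\rho^2)$. On the columns, it gives $\|\varPi G[k]\|_F^2\ge\frac12\|G[k]\|_F^2$ for $k\le L/(4\rho)$. Now keep in (4) the terms with $1\le k\le\min\{m,L/(4\rho)\}$, of which there are at least $m/(8\rho)$. $\square$

Accordingly, we define the *loss* of a strategy as

$$
\mathcal K:=\max_{1\le m\le L}\frac{m\,\sigma_{\sf A}^2(m\tau)}{\sigma_2^2\tau}.
$$

The problem is to find the order needed to keep $\mathcal K$ bounded as $L$ grows.

## 3 Limits of the Flat Timing Architecture

### 3.1 Modal Expansion

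Let $\Theta=(2\pi/L)\mathbb Z_L^2$, represented in $(-\pi,\pi]^2$, and let $\langle\cdot\rangle$ denote the average over $\Theta$. The graph Laplacian $\mathcal L$ has eigenvalues $8\lambda(\theta)$, where

$$
\lambda(\theta)=\tfrac12\bigl(\sin^2\tfrac{\theta_1}2+\sin^2\tfrac{\theta_2}2\bigr)\in[0,1].
$$

The spatial Fourier transform splits a flat closed loop into modes with state matrices

$$
\mathcal A(\theta)=\sum_{|j|_1\le\rho}\mathcal A_je^{\mathrm ij\cdot\theta},\qquad\mathcal A_j\in\mathbb R^{(n+2)\times(n+2)}.
$$

Synchronization means that $\mathcal A(\theta)$ is Schur stable for $\theta\in\Theta\setminus\{0\}$. By (1), the transfer function from $e$ to $h$ is $G(z,\theta)=\mathcal C(zI-\mathcal A(\theta))^{-1}\mathcal B$ with constant $\mathcal B$ and $\mathcal C$. Parseval's identity turns (4) into

$$
\sigma_{\sf A}^2(m\tau)\ge\frac{4\sigma_2^2\tau}{3\pi m^2N}\sum_{\theta\ne0}\int_{-\pi}^\pi\sin^4\frac{m\omega}2\,|G(e^{\mathrm i\omega},\theta)|^2d\omega.\tag{5}
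$$

The function $H:=(z-1)^2G/z$ maps free-running readings to controlled readings. Since only differences are measured, $H=1$ at $\theta=0$.

### 3.2 Lower Bound on the Controller Order

For a Hurwitz polynomial $P$, the quantity $1-|P(-x)/P(x)|^2$ measures the damping of its roots as seen from the point $x>0$. The first lemma shows that a transfer function of moderate energy needs such damping in order to bend.

**Lemma 2.** Let $P$ be a complex polynomial with all zeros in $\operatorname{Re}s<0$, and let $H$ be a proper rational function such that $PH$ is a polynomial. Let $0<x_0<x_1$, $x_2=2x_1-x_0$, and $b=|P(-x_1)/P(x_1)|^2$. Then

$$
b\,|H(x_0)-2H(x_1)+H(x_2)|^2\le2x_1^3(1-b)E_{x_0},
$$

where

$$
E_x:=\frac1{2\pi}\int_{\mathbb R}\frac{|H(\mathrm i\Omega)|^2}{(\Omega^2+x^2)^2}\,d\Omega.
$$

**Proof.** Put $B(s)=\overline{P(-\bar s)}/P(s)$ and $\psi(s)=\prod_{l=0}^2(s-x_l)^{-1}$. All integrals below are along $s=\mathrm i\Omega$, where $\bar B=1/B$. Closing the contour to the right gives

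$$
-\frac1{2\pi}\int H\psi\,d\Omega=\frac{H(x_0)-2H(x_1)+H(x_2)}{2(x_1-x_0)^2}=:\Delta.
$$

The function $H/B$ is proper and has no pole in the closed left half-plane. Closing the contour to the left therefore gives $\int H\psi\bar B\,d\Omega=0$. Hence

$$
\overline{B(x_1)}\,\Delta=\frac1{2\pi}\int\frac{H}{(s-x_0)(s-x_2)}\cdot\frac{\bar B-\overline{B(x_1)}}{s-x_1}\,d\Omega.
$$

By the Poisson formula,

$$
\frac1{2\pi}\int\frac{|B-B(x_1)|^2}{\Omega^2+x_1^2}\,d\Omega=\frac{1-b}{2x_1}.
$$

The Cauchy–Schwarz inequality and $x_2\ge x_0$ now yield $b|\Delta|^2\le(1-b)E_{x_0}/(2x_1)$. The claim follows from $x_1-x_0\le x_1$. $\square$

The second lemma limits the number of scales at which damping can occur.

**Lemma 3.** Let $p$ be a complex polynomial of degree at most $D$, and let $0<\delta<1$. The set

$$
\{t>0:|p(-t)|^2<(1-\delta)|p(t)|^2\}
$$

has measure at most $9D\log_2(4/\delta)$ with respect to $dt/t$.

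**Proof.** For every nonzero complex $\zeta$,

$$
\int_0^\infty\Bigl|\ln\Bigl|\frac{t-\zeta}{t+\zeta}\Bigr|\Bigr|\frac{dt}t\le\int_0^\infty\ln\Bigl|\frac{t+|\zeta|}{t-|\zeta|}\Bigr|\frac{dt}t=\frac{\pi^2}2.
$$

Factoring a nonzero polynomial $q$ gives Newman's inequality

$$
\int_0^\infty\bigl|\ln|q(t)/q(-t)|\bigr|\,\frac{dt}t\le\frac{\pi^2}2\deg q.
$$

We may assume $p\ne0$. On the set in question, the odd function

$$
Y(t):=\frac{|p(t)|^2-|p(-t)|^2}{|p(t)|^2+|p(-t)|^2}
$$

takes values in $(\delta/2,1]$. For $a>0$, let $q(t)=(a+1)|p(t)|^2+(a-1)|p(-t)|^2$. This is a nonzero polynomial in the real variable $t$, of degree at most $2D$, and

$$
\frac{q(t)}{q(-t)}=\frac{a+Y(t)}{a-Y(t)}.
$$

The ratio is at least $3$ where $a/2\le Y\le a$. That set therefore has measure at most $\pi^2D/\ln3\le9D$. Taking $a=1,\frac12,\frac14,\dots$ covers $(\delta/2,1]$ with at most $\log_2(4/\delta)$ intervals. $\square$

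**Theorem 1.** There is $c>0$, depending only on $\rho$, such that every flat strategy of order $n$ and range $\rho$, with any supervisor, satisfies

$$
\mathcal K+2\ge L^{c/(n+1)}.
$$

**Proof.** Put $K=\mathcal K+2$, which we may assume finite. Regard $H$ as a function of $s=(z-1)/(z+1)$, and define

$$
P(s,\theta):=(1+s)\det\bigl((1+s)I-(1-s)\mathcal A(\theta)\bigr).
$$

By Cramer's rule, $PH$ is a polynomial in $s$ of degree at most $n+3$. For $\theta\in\Theta\setminus\{0\}$, $P$ is Hurwitz of degree $n+3$, so Lemma 2 applies. Write $E_x(\theta)$ for its energy.

*Step 1: energy bound.* We claim that

$$
\langle E_x\rangle\lesssim K/x\qquad(1/L\le x\le1/2).\tag{6}
$$

On the unit circle, $\Omega=\tan(\omega/2)$ and $|H|^2d\Omega\le8\Omega^4|G|^2d\omega$. Thus

$$
E_x(\theta)\lesssim\int_{-\pi}^\pi\min\{1,\omega^4/x^4\}\,|G|^2d\omega.
$$

Let $\mu=\lceil1/x\rceil\le L$. The mean of $\sin^4(m\omega/2)$ over $1\le m\le\mu$ is $\gtrsim\min\{1,\mu^4\omega^4\}$. For $|\omega|\ge2\pi/\mu$, this follows from $|\sum_m\cos m\omega|\le\mu/2$ and Jensen's inequality. For smaller $|\omega|$, it follows from the terms $m\le\max\{1,\mu/2\}$.

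Multiplying (5) by $m^2$ and averaging over $m\le\mu$ now bounds the contribution of the modes $\theta\ne0$ to (6). The zero mode contributes $1/(4x^3L^2)\le1/x$.

*Step 2: $H$ is close to one at fast rates.* Expand

$$
F:=\frac{H}{(s+x)^2}=\sum_{k\ge0}\sum_{j\in\mathbb Z_L^2}F_{kj}z^{-k}e^{\mathrm ij\cdot\theta}.
$$

By finite range, $F_{kj}=0$ unless $j$ is within $\rho k$ hops of the origin. Parseval's identity and $d\omega\le2\,d\Omega$ give $\sum|F_{kj}|^2\le2\langle E_x\rangle$. At $s=x$ we have $z\ge e^{2x}$, so

$$
|F(x,\theta)-F(x,0)|^2\lesssim\frac Kx\sum_ke^{-4xk}k^4|\theta|^2\lesssim\frac{K|\theta|^2}{x^6}.
$$

Consequently,

$$
|H(x,\theta)-1|\lesssim\sqrt K\,|\theta|/x\qquad(\theta\in\Theta,\ 1/L\le x\le1/2).\tag{7}
$$

*Step 3: damping at every scale.* Let $D=(4\rho+1)(n+3)$ and $\beta=\Gamma\sqrt K$, where $\Gamma\ge2$ is a large constant depending only on $\rho$. Consider any integer $l$ with

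$$
8\beta(D+1)\le2^l\le\frac L{16\pi\beta}.\tag{8}
$$

Put $\kappa=2\pi2^l/L$. The square $Q_l=(\kappa,2\kappa]\times(0,\kappa]$ contains $4^l$ points of $\Theta$. At each of them, take

$$
x_0=\kappa/\beta,\qquad x_1=\beta\tan(\theta_1/2)\in[\beta\kappa/2,\,2\beta\kappa],\qquad x_2=2x_1-x_0.
$$

All three numbers lie in $[1/L,1/2]$.

By (6), the mean of $x_0^3E_{x_0}$ over these points is $\lesssim Kx_0^2/\kappa^2=\Gamma^{-2}$. For large $\Gamma$, at least half of them therefore satisfy $x_0^3E_{x_0}\le1/512$. At such a point, the Cauchy formula for $H/(s+x_0)^2$ and the Cauchy–Schwarz inequality give

$$
|H(x_0,\theta)|^2\le8x_0^3E_{x_0}\le1/64.
$$

For large $\Gamma$, (7) also puts $H(x_1,\theta)$ and $H(x_2,\theta)$ within $1/8$ of one. The second difference in Lemma 2 thus has modulus at least $1/2$. Since $x_1/x_0\le2\beta^2$, that lemma gives $b\le\beta^6(1-b)/8$. Hence

$$
|P(-x_1,\theta)|^2<(1-\beta^{-6})\,|P(x_1,\theta)|^2.\tag{9}
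$$

*Step 4: counting the scales.* Let $\mathcal S$ be the set of all real $\theta\in(0,\pi)^2$ satisfying (9) with $x_1=\beta\tan(\theta_1/2)$. In the variables $t_a=\tan(\theta_a/2)$, the function

$$
q(t_1,t_2):=\bigl[(1+t_1^2)(1+t_2^2)\bigr]^{\rho(n+2)}P(\beta t_1,\theta)
$$

is a polynomial of total degree at most $D$. Since the $\mathcal A_j$ are real, $|P(x,\theta)|=|P(x,-\theta)|$ for real $x$. Therefore $\mathcal S$ is described by

$$
|q(-t_1,-t_2)|^2<(1-\beta^{-6})|q(t_1,t_2)|^2.
$$

In particular, $\mathcal S$ meets each axis-parallel line in at most $D+1$ intervals. Measure length in units of the spacing of $\Theta$. On such a line, the number of integer points in $\mathcal S\cap Q_l$ exceeds the length of the section by at most $D+1$.

Applying this first to rows and then to columns shows that the number of points of $\Theta$ in $\mathcal S\cap Q_l$ exceeds its area by at most $2(D+1)2^l\le4^l/4$. By Step 3, $\mathcal S$ covers at least a quarter of the area of $Q_l$.

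Substitute $(t_1,t_2)=(t,vt)$. On $Q_l$ we have $0<v\le1$ and $d\theta\le16\kappa^2\,dv\,dt/t$. Each of the disjoint squares $Q_l$ thus contributes at least $1/64$ to the $dv\,dt/t$ measure of $\mathcal S$.

Lemma 3, applied to $p(t)=q(t,vt)$ for each $v\in(0,1]$, bounds the total by $9D\log_2(4\beta^6)$. Counting the integers in (8), we find

$$
\log_2\frac{L}{128\pi\beta^2(D+1)}-1\le576\,D\log_2(4\beta^6).
$$

Since $K\ge2$, this gives $\ln L\lesssim(n+1)\ln K$. $\square$

### 3.3 Flicker Floor under Fixed Gains

If the gains cannot be retuned as the grid grows, the AVAR is bounded away from zero, like that of a clock with flicker frequency noise.

**Theorem 2.** Suppose that one flat strategy, with fixed order, range and coefficients, synchronizes all sufficiently large grids. Then, for any supervisors,

$$
\liminf_{m\to\infty}\ \liminf_{L\to\infty}\ \sigma_{\sf A}^2(m\tau)>0.
$$

**Proof.** By continuity, $\mathcal A(\theta)$ has spectral radius at most one for all real $\theta$. Fix a unit vector $\vartheta$. At $z=e^\zeta$ and $\theta=r\vartheta$, write $H=q(\zeta,r)/p(\zeta,r)$ with $p=z\det(zI-\mathcal A(\theta))$. Both functions are entire, and they agree at $r=0$. Let $\nu$ be the order of the zero of $p(\zeta,0)$ at $\zeta=0$.

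By the Weierstrass and Puiseux theorems, near the origin $p$ is a nonvanishing function times $\prod_{j=1}^\nu(\zeta-\zeta_j(r))$. Here the $\zeta_j$ are convergent fractional power series vanishing at $0$. We claim that

$$
\zeta_j(r)=\mathrm ia_jr+O(r^2),\qquad a_j\in\mathbb R.\tag{10}
$$

Otherwise, let $br^\alpha$, with $b\ne0$ and $0<\alpha<2$, be the lowest term not of the form $\mathrm iar$ with $a$ real. Every branch has nonpositive real part for real $r$ of either sign. Hence $\operatorname{Re}(be^{\mathrm i\pi\alpha l})\le0$ for all integers $l$. These numbers sum to zero over a period, so they all vanish. This forces $b$ to be imaginary and $\alpha=1$, a contradiction.

Let $q_0$ be the lowest homogeneous part of $q$. Its degree is at most $\nu$. For real $a$, let $\mu_a$ count the indices with $a_j=a$, and let $\mu'_a$ be the multiplicity of $\mathrm ia$ as a root of $q_0(\zeta,1)$.

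Put $\zeta=\mathrm i\omega$ with $\omega=ar+yr^2$, where $y\in[1,2]$ and $r>0$ is small. By (10), $|p|=O(r^{\nu+\mu_a})$. Next expand $q$ in powers of $\zeta-\mathrm iar$ and $r$. Distinct monomials become distinct monomials in $y$ and $r$. Therefore

$$
q=r^d\bigl(q_1(y)+O(r)\bigr)
$$

with a nonzero polynomial $q_1$ and $d\le\nu+\mu'_a$. On a closed interval of $y$ without zeros of $q_1$, we obtain $|H|\ge\kappa r^{\mu'_a-\mu_a}$ for some $\kappa>0$.

Since $\sum_a\mu'_a\le\nu=\sum_a\mu_a$, at least one of the following cases occurs.

- Some $a\ne0$ has $\mu'_a<\mu_a$. Then $|H|\ge\kappa/r$ and $\omega\sim ar$. Put $r_m=1/(|a|m)$.
- We have $\mu'_0\le\mu_0$. For $a=0$, then, $|H|\ge\kappa$ and $r^2\le\omega\le2r^2$. Put $r_m=(2m)^{-1/2}$.

In both cases $|\omega G|\ge\kappa'r^{-2}$ on a band of frequencies whose width is proportional to $r^2$. For large $m$ and $r\in[r_m,2r_m]$, this band satisfies $1/2\le m|\omega|\le4$. Hence

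$$
\iint\frac{\sin^4(m\omega/2)}{m^2}\,|G(e^{\mathrm i\omega},r\vartheta)|^2\,r\,d\omega\,dr\ge\kappa''\int_{r_m}^{2r_m}\frac{dr}r=\kappa''\ln2,
$$

where $\kappa''>0$ depends on $\vartheta$ but not on $m$.

Finally, $G$ is continuous outside a null set of $(\omega,\theta)$. As $L\to\infty$, Fatou's lemma bounds the Riemann sums in (5) from below by the integral over $\theta$. A second application, over $\vartheta$ as $m\to\infty$, gives the theorem. $\square$

**Illustrative Example.** Take the controller of [1, Theorem 1] with the supervisor off. In the notation of that paper, let $\gamma=\gamma_sD_i$. Its stability condition for all grids is $\alpha_s>0$ and $0<\gamma<1/(4+2\alpha_s)$.

The input equals $-\gamma\mathcal L(\alpha_sh/\tau+f)$ plus the discrete divergence of the antisymmetrized estimation errors. The latter term has spectral density $O(|\theta|^2)$. With $\ell=8\gamma\lambda(\theta)$, mode $\theta$ therefore has spectral density

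$$
S=\frac{\sigma_2^2\tau^3+O(|\omega|+|\theta|)}{|\alpha_s+1-z^{-1}|^2\,|\ell-\ell_*|^2},\qquad
\ell_*=\frac{4\sin^2(\omega/2)}{\alpha_s+1-z^{-1}}=\frac{\omega^2}{\alpha_s}-\frac{\mathrm i\omega^3}{\alpha_s^2}+O(\omega^4).
$$

For small $\ell$, the poles have modulus $\sqrt{1-\ell}$ and argument of order $\sqrt\ell$. Thus $\int\omega^4S\,d\omega$ is bounded in $\theta$, and the average of (3) over $\Theta$ converges to an integral as $L\to\infty$.

For uniform $\theta$, the density of $\ell$ tends to $1/(4\pi\gamma)$ at zero. As $\omega\to0$, the Lorentzian peak at $\operatorname{Re}\ell_*$ contributes $(1+o(1))\sigma_2^2\tau^3/(4\gamma|\omega|^3)$ to the mean of $S$, and the rest contributes $O(\omega^{-2})$. Using (3) and $\int_0^\infty t^{-3}\sin^4t\,dt=\ln2$, we obtain

$$
\lim_{m\to\infty}\lim_{L\to\infty}\sigma_{\sf A}^2(m\tau)=\frac{\ln2}{2\pi\gamma}\,\sigma_2^2\tau>0.44\,\sigma_2^2\tau.
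$$

By contrast, the AVAR of the GTS tends to zero as $L\to\infty$ for every $m$.

## 4 Flat and Hierarchical Architectures with Near-Least Allan Variance

### 4.1 Base Synchronization Layer

Both constructions have range one and $\bar\eta=0$. They add a correction $c_i$ to a clock that is synchronized by serial consensus [11].

Let $\Lambda=\mathcal L/8$ and $\tilde h=h-c$. Each clock forms

$$
\tilde y_{ij}=y_{ij}-c_j+c_i,\qquad g_i=-\tfrac18\sum_j\tilde y_{ij}=(\Lambda\tilde h)_i+\tilde w_i,
$$

where $\tilde w$ is white in space and time. The input is

$$
\tau u[k]=-2g[k]+(2I-\Lambda)g[k-1]+c[k+1]-2c[k]+c[k-1].
$$

This layer stores three numbers per clock: $g_i[k-1]$, $c_i[k]$ and $c_i[k-1]$. By (1), each mode obeys

$$
(z-1+\lambda)^2\tilde h=ze-(2z-2+\lambda)\tilde w,
$$

whatever $c$ is. The nonzero modes are stable. Hence the strategy synchronizes whenever $c[k+1]$ is computed at step $k$ by stable filters driven by $\tilde y$.

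Since $|z-1+\lambda|\ge|z-1|/2$, every mode of $\tilde h$ has spectral density $\lesssim\omega^{-4}$. We will also use two elementary facts. First, square roots of spectral densities obey the triangle inequality. Second, by (3), for every $r\ge1$,

$$
\sqrt{S(\omega)}\lesssim\frac r{|\omega|}+\frac1{L\omega^2}\quad\Longrightarrow\quad\text{AVAR}\lesssim\frac{r^2}m+\frac m{L^2}\quad(m\ge1).\tag{11}
$$

The last term has the order of the long-term AVAR of the ensemble mean.

### 4.2 Flat Multiscale Control

**Theorem 3.** For every integer $1\le J\le\log_2L$, there is a flat strategy of order $5J$ and range one, without a supervisor, such that

$$
\sigma_{\sf A}^2(m\tau)\lesssim\frac{L^{2/J}}m+\frac m{L^2}\qquad(m\ge1).
$$

In particular, $\mathcal K\lesssim L^{2/J}$.

**Proof.** Put $r=L^{1/J}\ge2$, $\epsilon_l=r^{-l}$ and $a_l=1-\epsilon_l$. For $l=1,\dots,J$, run the damped wave recursion

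$$
c^l[k+1]=2a_lc^l[k]-a_l^2c^l[k-1]-a_l\bigl(\Lambda c^l[k]+g[k]\bigr).
$$

In each mode this gives

$$
\tilde h+c^l=\frac{(z-a_l)^2\tilde h-a_lz\tilde w}{D_l},\qquad D_l=(z-a_l)^2+a_lz\lambda.
$$

The roots of $D_l$ are $a_le^{\pm\mathrm i\phi}$, where $2-2\cos\phi=\lambda$, $0\le\phi\le\pi/3$ and $\phi\asymp|\theta|$. The recursion is therefore stable, and

$$
|D_l|\asymp(\epsilon_l+|\omega|+\phi)\bigl(\epsilon_l+\bigl||\omega|-\phi\bigr|\bigr).
$$

For $x\ge1/L$, the fraction of modes with $\phi\le x$ is $\lesssim x^2$. Use $|D_l|\gtrsim\epsilon_l(\epsilon_l+|\omega|)$ for $\phi\le2(\epsilon_l+|\omega|)$, and $|D_l|\gtrsim\phi^2$ on the dyadic shells beyond. This yields $\langle|D_l|^{-2}\rangle\lesssim\epsilon_l^{-2}$.

We blend the $J$ corrections with crossover filters. Put $W_0=0$, $W_J=1$, and

$$
W_l=3X_l^2-2X_l^3,\qquad X_l=\frac{z-1}{z-a_l}\qquad(0<l<J).
$$

With $\chi_l=W_l-W_{l-1}$, set

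$$
c=\sum_{l=1}^J\chi_lc^l=c^J+\sum_{l=1}^{J-1}W_l(c^l-c^{l+1}).
$$

The filters are proper, so $c[k+1]$ is available at step $k$. The order is $3+2J+3(J-1)=5J$.

Because $1-W_l=(1-X_l)^2(1+2X_l)$ for $0<l<J$, we have $|\chi_l|\lesssim\min\{1,(r\epsilon_l/\omega)^2\}$ for all $l$. We also have $|\chi_l|\lesssim\omega^2/\epsilon_l^2$ for $l<J$. Since $h=\sum_l\chi_l(\tilde h+c^l)$, the spectral density $S$ of each clock satisfies

$$
\omega^2\sqrt S\lesssim\sum_{l=1}^J|\chi_l|\,\frac{(\epsilon_l+|\omega|)^2}{\epsilon_l}.
$$

We split this sum into three parts.

- The terms with $\epsilon_l\le|\omega|$ contribute $\lesssim r|\omega|\sum_l\min\{t_l,1/t_l\}\lesssim r|\omega|$, where $t_l=r\epsilon_l/|\omega|$.
- The remaining terms with $l<J$ contribute $\lesssim\sum_{\epsilon_l>|\omega|}\omega^2/\epsilon_l\lesssim|\omega|$.
- The term $l=J$, if not yet counted, contributes $\lesssim\epsilon_J=1/L$.

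The result follows from (11). $\square$

**Corollary 1.** For fixed $\rho$ and $n\ge5$, the infimal loss of flat strategies of order $n$ lies between $L^{c/(n+1)}-2$ and $CL^{20/n}$. Along a sequence of grids, it stays bounded if and only if $(\log L)/n$ does.

**Proof.** Combine Theorem 1 with Theorem 3 for $J=\min\{\lfloor n/5\rfloor,\lfloor\log_2L\rfloor\}$. $\square$

### 4.3 Hierarchical Control with Bounded Order

The flat construction keeps every scale at every clock. A hierarchy can store each coarse scale at only a few clocks. In the next theorem, all registers used to relay messages count toward the order.

**Theorem 4.** There is an absolute constant $n_0$ such that, for every $L=2^J$, some strategy of order $n_0$ and range one, without a supervisor, gives every clock an AVAR $\lesssim1/m+m/L^2$ for all $m\ge1$. In particular, $\mathcal K\lesssim1$.

**Proof.** *Control law.* For $0\le l\le J$, tile $\{0,\dots,L-1\}^2$ by level-$l$ blocks of side $2^l$. Let $\bar h_Q$ be the mean of $\tilde h$ over a block $Q$. By Section 4.1, its spectral density is $\lesssim4^{-l}\omega^{-4}$.

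Let $Q,Q'$ be level-$l$ blocks that share a side. Sum $\tilde y$ along the straight path from $i\in Q$ to its translate in $Q'$, and let $\delta_{QQ'}$ be the average of these sums over $i$. This uses at most $2\cdot4^l$ measurements, each with weight at most $2^{-l}$. Thus $\delta_{QQ'}$ equals $\bar h_{Q'}-\bar h_Q$ plus white noise of variance at most $2R$. Cutting each path in half expresses a level-$(l+1)$ difference through eight level-$l$ differences inside the same two blocks.

Let $Q$ have parent $Q^+$, horizontal sibling $Q_1$, vertical sibling $Q_2$ and diagonal sibling $Q_3$. Then

$$
\delta_Q:=\tfrac14(2\delta_{QQ_1}+\delta_{QQ_2}+\delta_{Q_1Q_3})=\bar h_{Q^+}-\bar h_Q+w_Q,
$$

where $w_Q$ is white with variance at most $2R$. Set the correction of the top block to zero. For a block of level $l<J$, set

$$
c_Q=T_l(c_{Q^+}+\delta_Q),\qquad
T_l=z^{-24\cdot2^l}\,\frac{1+26\cdot2^l(1-z^{-1})}{\bigl(1+2^l(z-1)\bigr)^2}.\tag{12}
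$$

These filters are stable. Clock $i$ uses $c_i=c_{\{i\}}$.

*Realization.* The hub of a level-$0$ block is its only clock. For $l\ge1$, the hub is offset by $(2^{l-1},2^{l-1})$ from the lower left corner of the block.

Connect each level-$l$ hub to the hubs of its parent and of the blocks sharing a side with its parent. Route each connection along the row of the lower hub and the column of the upper hub. A route contains between $2^l$ and $8\cdot2^l$ clocks. A shift register along it, with at most 24 states per clock, can therefore realize any delay from $8\cdot2^l$ to $24\cdot2^l$.

The hub of $Q$ holds the differences $\delta_{QQ'}$ and sends them upward with delay $8\cdot2^l$. By induction, all level-$l$ differences are known at their hubs with the same delay $8(2^l-1)$. Hence the hub of $Q^+$ knows $\delta_Q$ with delay $16\cdot2^l-8$. It sends $\delta_Q$ down with delay $8\cdot2^l+8$, and $c_{Q^+}$ with delay $24\cdot2^l$.

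Both signals thus arrive with exactly the delay in (12). The hub of $Q$ applies the remaining factor of $T_l$, which has order three and is strictly proper. In particular, $c_i[k+1]$ is available at step $k$.

For $l\ge1$, the routes from level $l$ use rows indexed by odd multiples of $2^{l-1}$ and columns indexed by odd multiples of $2^l$. A clock therefore relays for at most two such levels, and for level $0$. At each level it lies on boundedly many routes, because routes have length $O(2^l)$ and hubs are $2^l$ apart. It is also the hub of at most two blocks. The order is thus bounded by an absolute constant.

*Allan variance.* Fix a clock $i$ and index the blocks containing it by their level. Put $U_l=T_0\cdots T_{l-1}$ and $U_0=1$. Unrolling (12) gives

$$
h_i=\sum_{l<J}U_l(1-T_l)\bar h_l+U_J\bar h_J+\sum_{l<J}U_{l+1}w_l.
$$

The first-order terms of $T_l$ at $\omega=0$ cancel, since $-24+26-2=0$. Consequently,

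$$
|1-T_l|\lesssim\min\{1,4^l\omega^2\},\qquad|T_l|\lesssim(1+2^l|\omega|)^{-1}.
$$

Choose an absolute constant $C_0$ such that $|T_l|\le1/2$ whenever $2^l|\omega|>C_0$. The other factors of $U_l$ have a bounded product, because their deviations from one are dominated by a geometric series. Hence $|U_l|\lesssim\min\{1,2^{-l}/|\omega|\}$. The spectral density of $h_i$ therefore satisfies

$$
\sqrt S\lesssim\frac1{\omega^2}\sum_l2^{-l}\min\{1,4^l\omega^2\}+\frac1{L\omega^2}+\sum_l\frac{2^{-l}}{|\omega|}\lesssim\frac1{|\omega|}+\frac1{L\omega^2}.
$$

Apply (11) with $r=1$. $\square$

## 5 Conclusion

On a toric grid of identical clocks, the architecture of [1] can be brought within a constant factor of the least AVAR over $1\le m\le L$ by changing its lower level. If that level remains flat, linear, time-invariant and of bounded range, this takes $\Theta(\log L)$ states per clock, whatever the supervisor broadcasts. For $L$ a power of two, a hierarchy of $\log_2L$ levels achieves the same with bounded order.

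We have not determined the best constant in the exponent of Corollary 1. The lower bounds also leave open nonlinear or time-varying local controllers and irregular networks.
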